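# RANDOMIZED SVD-BASED RANK-1 APPROXIMATION OF A GENERIC SYMMETRIC TENSOR OF ORDER AT LEAST FOUR TERMINATES OR CONVERGES LINEARLY TO A LOCAL OPTIMUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan, Chu, and Chu proposed randomized algorithms that approximate a real symmetric tensor by a rank-1 tensor through repeated singular value decompositions (SVD). Their main theorem states that the iterates converge for almost all tensors. It gives no rate and does not exclude saddle points. This paper strengthens it in three ways, each valid with probability one. First, for all tensors of order $k\ge3$ outside a proper algebraic set, convergence is R-linear from every start. Second, for these tensors and $k\ge4$, the iteration either reaches a fixed point in finitely many steps or converges to a strict locally best rank-1 approximation. Third, for an arbitrary symmetric tensor and a nonzero first matrix, the iterates converge with finite length, up to sign, unless they accumulate on a nonsymmetric invariant set where the objective is constant. For the original algorithms this obstruction is absent for every moment tensor of even order.

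**Key words.** symmetric tensor, best rank-1 approximation, singular value decomposition, saddle point, convergence analysis

**AMS subject classifications.** 15A69, 65F15, 90C26

## 1. Introduction

A real symmetric tensor $T$ of order $k\ge3$ and dimension $n\ge2$ defines a symmetric multilinear form

$$f(x)=T(x_1,\ldots,x_k)=\langle T,x_1\otimes\cdots\otimes x_k\rangle. \tag{1.1}$$

For unit vectors $x_i$, the multiple of $x_1\otimes\cdots\otimes x_k$ nearest to $T$ has squared error $\|T\|_F^2-f(x)^2$. Best rank-1 approximation therefore amounts to maximizing $|f|$ over a product of spheres.

Alternating least squares optimizes one factor per step. It converges for every tensor [17], and R-linearly for almost every general tensor [12]. Optimizing two factors by an SVD was proposed in [7] and studied for general tensors in [10, 18]. For symmetric tensors, Guan, Chu, and Chu [9] overwrite a random pair of factors with one dominant singular vector. Their main result [9, Theorem 5.6] states that these vectors converge for almost all $T$. It does not say how fast they converge, whether the limit is a local maximizer, or what happens for nongeneric tensors.

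Saddle points are usually excluded by a random start [15] or by noise in an unstable direction [16]. The closest results concern randomized coordinate gradient descent. Chen, Li, and Li [5] treat almost every start. Chen, Li, and Lu [6] treat every start that is not a saddle, under a generic condition and with continuously distributed step sizes. The algorithms of [9] have no step size. Moreover, their linearized updates at a saddle all preserve the subspace on which the unstable components vanish, so their randomness does not push the iterates off that subspace to first order.

This paper has two main results. Convergence of vectors is understood up to sign.

* **Generic tensors (Theorem 5.9).** Let $T$ lie outside a proper algebraic set. From every start, the iterates converge R-linearly with probability one. If $k\ge4$, then almost surely they either reach a fixed point in finitely many steps or converge, with an explicit rate bound, to a strict locally best rank-1 approximation. If only one stored factor is replaced per step, a fixed point is reached only when the start is already that point.
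* **Arbitrary tensors (Theorem 5.4).** If the first matrix is nonzero, then almost surely the iterates converge with finite length or accumulate on a *trap*, a nonsymmetric invariant set defined in Section 5.2. Corollary 5.5 excludes traps for several classes of tensors. Critical points need not be isolated, and dominant singular values need not be simple.

Examples show that the condition $k\ge4$, the termination alternative for the original algorithms, and the trap alternative are all needed. No lemma of [9] is used.

Several ingredients are borrowed. The Łojasiewicz argument follows [1, 17]. The contraction under pairwise averaging is that of gossip algorithms [3]. The idea of exploiting the dependence of stable manifolds on the random future is familiar in random dynamics. What is specific here is that an SVD step near a symmetric tuple is nearly an averaging step, regardless of spectral gaps, and that the quadratic terms of the updates force escape from generic saddles.

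Section 2 collects the tools, and Section 3 specifies the generic conditions. Section 4 describes the algorithms. Section 5 proves the theorems, and Section 6 gives the examples.

## 2. Basics

Put $m=k-2$ and $[\![m]\!]=\{1,\ldots,m\}$. With $k-1$ or $k-2$ arguments, $T(\cdots)$ denotes the resulting vector or symmetric matrix. An argument $u^j$ stands for $j$ copies of $u$. For $z=(z_1,\ldots,z_m)$ write $C(z)=T(z_1,\ldots,z_m)$. Matrix norms are spectral norms. The letter $K$ denotes constants that may change from line to line.

Let $X$ be the product of $k$ unit spheres in $\mathbb R^n$. The gradient of $f$ on $X$ has components and norm

$$g_i(x)=T(x_1,\ldots,x_{i-1},x_{i+1},\ldots,x_k)-f(x)x_i,\qquad \gamma(x)=\Big(\sum_i\|g_i(x)\|^2\Big)^{1/2}.$$

A tuple $x\in X$ is *critical* if $\gamma(x)=0$. Two tuples are *equivalent* if they differ only in order and signs. A tuple is *symmetric* if it is equivalent to some $(u,\ldots,u)$.

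The first lemma is well known; compare [4].

**Lemma 2.1.** *Let $N$ be a symmetric matrix and let $a\ne\pm b$ be unit vectors with $|a^\top Nb|=\|N\|=\lambda>0$. Then both $\lambda$ and $-\lambda$ are eigenvalues of $N$.*

*Proof.* Change the sign of $a$ so that $a^\top Nb=\lambda$. Equality in the Cauchy–Schwarz inequality gives $Nb=\lambda a$ and $Na=\lambda b$. Hence $N(a\pm b)=\pm\lambda(a\pm b)$. ∎

The next estimate takes the place of a spectral gap.

**Lemma 2.2.** *Let $x=(a,b,r_1,\ldots,r_m)$ and $x'=(w,w,r_1,\ldots,r_m)$ belong to $X$, where $w$ is an eigenvector of $C(r)$. If all these vectors are within distance $\rho$ of one another, then*

$$|f(x)|\,\Big\|w-\frac{a+b}2\Big\|\le K\big(\gamma(x)+\gamma(x')+|f(x')-f(x)|+\rho^2\big),$$

*where $K$ depends only on $T$.*

*Proof.* Write $M=C(r)$, $f=f(x)$, $f'=f(x')$, and $d=w-(a+b)/2$. We have $g_1(x)=Mb-fa$, $g_2(x)=Ma-fb$, and $Mw=f'w$. Therefore

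$$(M-fI)d=(f'-f)w-\tfrac12\big(g_1(x)+g_2(x)\big). \tag{2.1}$$

For any $y\in X$ and $i\ne j$, let $N$ be the matrix obtained by contracting $T$ with the other $m$ entries of $y$. Then

$$g_i(y)-g_j(y)=-(N+f(y)I)(y_i-y_j).$$

Apply this to the pairs $(a,r_1)$ and $(b,r_1)$ in $x$, and to $(w,r_1)$ in $x'$. In each case $N+f(y)I$ differs from $M+fI$ by at most $K\rho$. Since $d=(w-r_1)-\frac12(a-r_1)-\frac12(b-r_1)$, we obtain

$$\|(M+fI)d\|\le K\big(\gamma(x)+\gamma(x')+\rho^2\big).$$

Together with (2.1), this bounds $2fd$ as claimed. ∎

We also need a standard form of the conditional Borel–Cantelli lemma.

**Lemma 2.3.** *Let $(\mathcal F_t)$ be a filtration and let $Y_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable. Almost surely,*

$$\sup_N\sum_{t\le N}\Big(\tfrac12\mathbb E[Y_t\mid\mathcal F_t]-Y_t\Big)<\infty.$$

*Proof.* On $[0,1]$ we have $e^{-y}\le1-y/2$. Thus $\mathbb E[e^{-Y_t}\mid\mathcal F_t]\le\exp(-\frac12\mathbb E[Y_t\mid\mathcal F_t])$. The exponentials of the partial sums form a nonnegative supermartingale, which is almost surely bounded. ∎

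The following facts from semialgebraic geometry are used without proof [2].

* A semialgebraic set with empty interior lies in a proper algebraic set.
* Projection does not increase dimension. The dimension of a semialgebraic family is at most that of its base plus the largest dimension of a fiber.
* A semialgebraic relation has a semialgebraic selection. A semialgebraic map on an open set is $C^1$ on a dense open subset.
* The function $f$ has finitely many critical values on $X$.

Finally, the Łojasiewicz gradient inequality (see [1]) and the compactness of $X$ give, for each $\lambda>0$, constants $c,\epsilon>0$ and $\theta\in(0,1)$ such that

$$\gamma(x)\ge c\,|\lambda^2-f(x)^2|^\theta\quad\text{whenever }\big||f(x)|-\lambda\big|\le\epsilon. \tag{2.2}$$

## 3. Locally best rank-1 approximation

A unit vector $u$ is an *eigenvector* of $T$ if $T(u^{k-1})=\ell u$, where necessarily $\ell=T(u^k)$. It is *dominant* if also $\|T(u^{k-2})\|=|\ell|$.

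Suppose $\ell\ne0$. Let $A$ be the restriction of $T(u^{k-2})/\ell$ to $u^\perp$. Denote its eigenvalues by $\mu_1,\ldots,\mu_{n-1}$ and corresponding orthonormal eigenvectors by $v_1,\ldots,v_{n-1}$. For $x_i=(u+\xi_i)/\|u+\xi_i\|$ with $\xi_i\perp u$,

$$f(x)/\ell=1+\sum_{i<j}\xi_i^\top A\xi_j-\frac12\sum_i\|\xi_i\|^2+O(\|\xi\|^3).$$

The Hessian of $f/\ell$ at $(u,\ldots,u)$ therefore has the eigenvalues

$$(k-1)\mu_a-1\quad\text{and}\quad-1-\mu_a,\qquad a\in[\![n-1]\!]. \tag{3.1}$$

If $-1<\mu_a<1/(k-1)$ for all $a$, then $\ell u^{\otimes k}$ is a *strict locally best rank-1 approximation*. That is, it is a strict local minimizer of the distance to $T$ among all rank-1 tensors, symmetric or not. If some $\mu_b>1/(k-1)$, we call $u$ a *saddle*. Dominance says only that $|\mu_a|\le1$, so it does not exclude saddles.

Put $c_a=\mu_a/(1-\mu_a)$ and $c_0=1$. We call $u$ *regular* if $\ell\neq0$ and the following hold.

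* **(R1)** $\mu_a\notin\{0,1,-1,1/(k-1)\}$ for all $a$.
* **(R2)** $c_a^2\ne c_jc_{j'}$ for $a\ge1$ and $j,j'\ge0$ with $(j,j')\ne(a,a)$.
* **(R3)** $\mu_b\ne\mu_a^2$ and $T(u^{k-3},v_a,v_a,v_b)\ne0$ for all $a\ne b$.

Condition (R2) implies that the $\mu_a$ are distinct and that $c_a\ne\pm1$. By (R1) and (3.1), a regular eigenvector gives a nondegenerate critical tuple.

Generic nondegeneracy of eigenvectors is known [11]. We need somewhat more. The differentiation argument below is related to the proof of generic uniqueness of best approximations in [8].

**Lemma 3.1.** *There is a proper algebraic subset $\mathcal Z$ of the space of symmetric tensors such that every $T\notin\mathcal Z$ has the following properties.*

1. *Zero is not a critical value of $f$, and critical tuples with the same value of $|f|$ are equivalent.*
2. *Every eigenvector is regular and has a nonzero first entry.*

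*Proof.* Each property fails on a semialgebraic set, so it suffices to show that these sets have empty interior.

Suppose the first property fails on an open set. On a smaller open set there are $C^1$ critical tuples $x(T),y(T)$ and a constant $\varepsilon\in\{0,1,-1\}$ with $f(x(T))=\varepsilon f(y(T))$. If $\varepsilon\ne0$, the two tuples are inequivalent. Differentiate with respect to $T$ in the direction $v^{\otimes k}$. Because the tuples are critical, their derivatives contribute nothing, and

$$\prod_i\langle v,x_i\rangle=\varepsilon\prod_i\langle v,y_i\rangle\quad\text{for all }v\in\mathbb R^n.$$

This is impossible for $\varepsilon=0$. For $\varepsilon=\pm1$, unique factorization of polynomials makes the tuples equivalent, a contradiction.

For the second property, let $N$ be the dimension of the tensor space. The tensors with a given eigenvector $u$ form a subspace of dimension $N-n+1$. On this subspace, the number $\ell$, the restriction of $T(u^{k-2})$ to $u^\perp$, and the restriction of $T(u^{k-3},\cdot,\cdot,\cdot)$ to $u^\perp$ can be prescribed independently. Regularity asks that $\ell\neq0$, that finitely many nonzero polynomials in the $\mu_a$ do not vanish, and that finitely many coefficients of the cubic part do not vanish. It thus holds on a dense subset of the subspace.

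Consequently the pairs $(T,u)$ with $u$ an irregular eigenvector form a set of dimension at most $(N-n)+(n-1)=N-1$. The pairs with $u$ an eigenvector whose first entry is zero also have dimension at most $N-1$. Projection onto the tensor space completes the proof. ∎

## 4. Computation

Only $m$ factors enter each SVD, so only these need to be stored. Write $z[J\leftarrow w]$ for the result of replacing $z_j$ by $w$ for all $j\in J$.

**Algorithm 4.1** (SVD updating with random replacement).

**Require:** A symmetric tensor $T$ and unit vectors $z_0=(z_{0,1},\ldots,z_{0,m})$.

For $t=0,1,2,\ldots$:

1. Set $\sigma_t=\|C(z_t)\|$ and choose a unit vector $w_t$ with $C(z_t)w_t=\pm\sigma_tw_t$.
2. Draw a random set $J_t\subseteq[\![m]\!]$ with at most two elements.
3. Set $z_{t+1}=z_t[J_t\leftarrow w_t]$.

If the dominant singular value is simple, $w_t$ is the dominant singular vector. Otherwise any dominant singular vector that is also an eigenvector is allowed, as [9, (5.1)] presupposes. The choice may depend measurably on the entire past.

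Let $\mathcal F_t$ contain the history up to and including $w_t$. We assume throughout that $J_t$ is independent of $\mathcal F_t$, that its distribution does not depend on $t$, and that

$$\mathbb P(J_t=\{i\})\ge p>0\quad\text{for all }i\in[\![m]\!]. \tag{4.1}$$

Changing the sign of a factor changes $C(z_t)$ only by a sign. Signs may therefore be chosen freely in the analysis.

**4.1. Update with random pairs.** Under the *pair rule*, $J_t$ is the intersection of $[\![m]\!]$ with a uniformly random pair in $[\![k]\!]$. Then (4.1) holds with $p=4/(k(k-1))$. This is Algorithm 4.3 of [9], without modification.

The pair rule also describes Algorithm 4.2 of [9]. That algorithm forms its next matrix by deleting a uniformly random pair from $(z_t,w_t,w_t)$. What remains is $z_t[J_t\leftarrow w_t]$, up to order.

**4.2. Update with single replacement.** Under the *single rule*, $J_t$ is a uniformly random singleton, and $p=1/m$. A step costs the same as under the pair rule.

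## 5. Convergence analysis

Put $x_t=(z_t,w_t,w_t)\in X$ and $\gamma_t=\gamma(x_t)$. Then $|f(x_t)|=\sigma_t$, and the last two components of the gradient at $x_t$ vanish.

Up to order, $x_{t+1}$ arises from $x_t$ by replacing one pair of entries with $(w_{t+1},w_{t+1})$. The replaced pair is

$$(z_{t,i},z_{t,j}),\quad(z_{t,i},w_t),\quad\text{or}\quad(w_t,w_t), \tag{5.1}$$

according as $J_t=\{i,j\}$, $\{i\}$, or $\emptyset$.

### 5.1. Convergence of objective values

Evaluating $C(z_{t+1})$ on the pair (5.1) shows that $\sigma_{t+1}\ge\sigma_t$, as observed in [9]. Hence $\sigma_t$ increases to a random limit $\lambda$. This limit is positive if $C(z_0)\ne0$.

If $J_t=\{i\}$, then $C(z_{t+1})w_t=f(x_t)z_{t,i}+g_i(x_t)$, and the two terms are orthogonal. So in this case

$$\sigma_{t+1}^2\ge\sigma_t^2+\|g_i(x_t)\|^2. \tag{5.2}$$

**Lemma 5.1.** *For every symmetric $T$, almost surely $\lambda$ is the absolute value of a critical value of $f$, and $\sum_t\gamma_t<\infty$ if $\lambda>0$.*

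*Proof.* By (4.1) and (5.2), $\mathbb E[\sigma_{t+1}^2-\sigma_t^2\mid\mathcal F_t]\ge p\gamma_t^2$. Thus $\mathbb E\sum\gamma_t^2<\infty$. Almost surely every accumulation point of $(x_t)$ is critical, which proves the first assertion.

Fix one of the finitely many possible positive limits $\lambda_*$, and take $c,\epsilon,\theta$ from (2.2) for this value. Put $\Delta_t=\max\{\lambda_*^2-\sigma_t^2,0\}$ and

$$\mathcal A_t=\Big\{\sigma_t\le\lambda_*,\ \max_i\|g_i(x_t)\|^2>\Delta_t\Big\}.$$

On $\mathcal A_t$, the crossing $\sigma_t\le\lambda_*<\sigma_{t+1}$ has conditional probability at least $p$. Such a crossing occurs at most once. Hence $\sum\mathbb P(\mathcal A_t)\le1/p$, and almost surely only finitely many $\mathcal A_t$ occur.

Let $\mathcal B_t=\{\lambda_*-\epsilon\le\sigma_t\le\lambda_*\}\setminus\mathcal A_t$. On $\mathcal B_t$, the choice $J_t=\{i\}$ gives $\Delta_t-\Delta_{t+1}\ge\|g_i(x_t)\|^2$. If $\Delta_t=0$ on this event, then $\gamma_t=0$. Otherwise concavity and (2.2) give

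$$\mathbb E\big[\Delta_t^{1-\theta}-\Delta_{t+1}^{1-\theta}\mid\mathcal F_t\big]\ge(1-\theta)p\,\Delta_t^{-\theta}\gamma_t^2\ge(1-\theta)pc\,\gamma_t.$$

Since $\Delta_t$ never increases, summation yields $\mathbb E\sum\mathbf 1_{\mathcal B_t}\gamma_t<\infty$. Almost surely on $\{\lambda=\lambda_*\}$, the event $\mathcal B_t$ holds for all large $t$. ∎

### 5.2. Convergence of iterates

A *trap at level $\lambda>0$* is a set $\Gamma$ of states $(z,w)$, made up of unit vectors, with three properties.

* **(T1)** Every $(z,w)\in\Gamma$ satisfies $\|C(z)\|=\lambda$ and $C(z)w=\pm\lambda w$.
* **(T2)** For every $(z,w)\in\Gamma$ and every $J$ of positive probability, there is a $w'$ with $(z[J\leftarrow w],w')\in\Gamma$.
* **(T3)** For some $(z,w)\in\Gamma$, the tuple $(z,w,w)$ is not symmetric.

**Lemma 5.2.** *The tuples $(z,w,w)$ of a trap are critical, and at least two of them are inequivalent. Some state in the trap has a matrix $C(z)$ with both eigenvalues $\pm\lambda$.*

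*Proof.* Criticality follows from (T1), (T2), and (5.2). Choose a state with $z_i\ne\pm w$, and let $(z',w')$ be a successor for $J=\{i\}$. The new tuple has $(w',w')$ in place of $(z_i,w)$, so the two tuples are inequivalent. Also $|z_i^\top C(z')w|=\lambda=\|C(z')\|$, and Lemma 2.1 applies. ∎

We measure the lack of symmetry by

$$D_t=\max_i\min\{\|z_{t,i}-w_t\|,\|z_{t,i}+w_t\|\}.$$

**Lemma 5.3.** *Almost surely, if $\lambda>0$ and $D_t\to0$, then $\sum_tD_t<\infty$, and signs can be chosen so that $\sum_t\|w_{t+1}-w_t\|<\infty$.*

*Proof.* Let $i_t$ be the least index attaining $D_t$, and put $Y_t=\frac12D_t\mathbf 1_{\{J_t=\{i_t\}\}}$. Then $Y_t\in[0,1]$ and $\mathbb E[Y_t\mid\mathcal F_t]\ge pD_t/2$. Fix a sample path with $\lambda>0$ and $D_t\to0$ on which Lemmas 2.3 and 5.1 hold. Constants may now depend on this path.

The tuples $x_t$ and $x_{t+1}$ share the $m\ge1$ vectors in $z_{t+1}$. From some time on, we can therefore choose signs recursively so that $\|z_{t,i}-w_t\|\le D_t$ for all $i$. Then

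$$\|w_{t+1}-w_t\|\le D_t+D_{t+1}, \tag{5.3}$$

and all entries of the two tuples are within $2(D_t+D_{t+1})$ of one another. For large $t$, the values $f(x_t)$ and $f(x_{t+1})$ have the same sign and modulus at least $\lambda/2$. By Lemma 2.2, $w_{t+1}$ differs from the midpoint of the replaced pair by at most $K\epsilon_t$, where

$$\epsilon_t=\gamma_t+\gamma_{t+1}+(\sigma_{t+1}-\sigma_t)+D_t^2+D_{t+1}^2.$$

Consider the seminorm $R(x)=\min_v(\sum_i\|x_i-v\|^2)^{1/2}$ on $(\mathbb R^n)^k$. It does not depend on the order of the entries. Replacing a pair $(a,b)$ by two copies of its midpoint lowers $R^2$ by $\|a-b\|^2/2$. Moreover $R(x_t)\le\sqrt m\,D_t$. So when $J_t=\{i_t\}$, this replacement lowers $R$ by at least $D_t/(4\sqrt m)$. For all large $t$ it follows that

$$R(x_{t+1})\le R(x_t)-\frac{Y_t}{2\sqrt m}+K\epsilon_t.$$

Sum this inequality and use Lemmas 2.3 and 5.1. We obtain

$$\frac p4\sum_{t\le N}D_t\le K+\sum_{t\le N}Y_t\le K+K\sum_{t\le N}D_t^2,$$

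with constants independent of $N$. Since $D_t\to0$, the tail of the last sum can be absorbed on the left. Thus $\sum D_t<\infty$, and (5.3) finishes the proof. ∎

**Theorem 5.4.** *Let $T$ be any symmetric tensor of order $k\ge3$, and let the start be arbitrary. Almost surely on $\{\lambda>0\}$, exactly one of the following holds.*

(a) *With suitable signs, $\sum_t\|w_{t+1}-w_t\|<\infty$, and $w_t$ and all $z_{t,i}$ converge to one dominant eigenvector $u$ with $|T(u^k)|=\lambda$.*

(b) *The accumulation points of $(z_t,w_t)$ form a trap at level $\lambda$.*

*Proof.* Let $\Omega$ be the set of accumulation points. It satisfies (T1) by continuity.

Take a countable base of the state space. By Lemma 2.3, almost surely each basic set that is visited infinitely often is visited infinitely often with $J_t=J$, for every $J$ of positive probability. Hence every $(z,w)\in\Omega$ is the limit of a subsequence along which $J_t=J$. A convergent subsequence of the successors gives (T2).

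If $D_t\not\to0$, then $\Omega$ satisfies (T3), and (b) holds. If $D_t\to0$, Lemma 5.3 gives finite length and a common limit $u$, which is a dominant eigenvector by (T1). ∎

**Corollary 5.5.** *Suppose $C(z_0)\ne0$. Alternative* (a) *holds almost surely in each of the following cases.*

1. *Critical tuples with the same positive value of $|f|$ are equivalent.*
2. *All entries of $T$ are positive, and the starting vectors are nonnegative.*
3. *The pair rule is used, $k$ is even, and*

$$T(y_1,y_1,\ldots,y_{k/2},y_{k/2})\ge0\quad\text{for all }y_1,\ldots,y_{k/2}\in\mathbb R^n. \tag{5.4}$$

*Proof.* Case 1 follows from Lemma 5.2.

In case 2, Perron's theorem shows inductively that all factors are nonnegative up to sign. At every accumulation point, $C(z)$ is then a positive matrix up to sign. It cannot have both eigenvalues $\pm\lambda$, so Lemma 5.2 excludes (b).

In case 3, suppose a trap exists. By (5.1), (T1), and (T2), deleting any pair from a tuple of the trap leaves a matrix of norm $\lambda$. Also, that pair can be replaced by a repeated vector without leaving the trap, up to order. Call a list of vectors *paired* if it splits into pairs that agree up to sign. By (5.4), $C(z)$ is semidefinite whenever $z$ is paired.

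We first find a paired nonsymmetric tuple in the trap. Start from a nonsymmetric tuple and replace $k/2$ disjoint pairs in turn. The result is paired. If it is symmetric, the last nonsymmetric tuple in this chain is equivalent to some $(a,b,u^{k-2})$. As $T(u^{k-2})$ is semidefinite, Lemma 2.1 forces $a=\pm b$, so that tuple is paired.

Thus the trap contains, up to equivalence, a tuple $(r,a,a,b,b)$ with $r$ paired and $a\ne\pm b$. Replacing one pair $(a,b)$ gives a tuple $(r,a,b,w,w)$ of the trap. The matrix $T(r,w,w)$ is semidefinite and attains its norm at $(a,b)$. This contradicts Lemma 2.1. ∎

### 5.3. Avoidance of saddle points

Let $u$ be a regular dominant eigenvector, so that $|\mu_a|<1$ for all $a$. Dividing $T$ by $\ell$ does not affect the iteration, and we assume $\ell=1$. The iteration *terminates at $u$* if $z_t=(\pm u,\ldots,\pm u)$ for some $t$. It then stays there.

Near this state, represent $z_i$ by $u+\xi_i$, where $\xi\in E:=(u^\perp)^m$. The dominant singular value is simple there, and its singular vector is proportional to $u+\eta(\xi)$ with $\eta(\xi)\in u^\perp$ analytic in $\xi$. Write $s=\sum_i\xi_i$. The eigenvalue of $T(u+\xi_1,\ldots,u+\xi_m)$ belonging to $u+\eta$ is $1+O(\|\xi\|^2)$. Projecting the eigenvalue equation onto $u^\perp$ gives

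$$\eta=A(s+\eta)+\sum_{i<j}S(\xi_i,\xi_j)+S(s,\eta)+O(\|\xi\|^3),$$

where $S(y,y')$ is the projection of $T(u^{k-3},y,y')$ onto $u^\perp$. In particular,

$$\eta(\xi)=Gs+O(\|\xi\|^2),\qquad G=(I-A)^{-1}A,\qquad Gv_a=c_av_a. \tag{5.5}$$

For the rest of this subsection, suppose $\mu_b>1/(k-1)$. Equivalently, $d:=c_b>1/m$. Let $h(\xi)\in\mathbb R^m$ have the entries $h_i(\xi)=\langle\xi_i,v_b\rangle$. Then

$$\langle\eta(\xi),v_b\rangle=d\sum_ih_i(\xi)+Q(\xi)+O(\|\xi\|^3), \tag{5.6}$$

$$Q(\xi)=\frac1{1-\mu_b}\Big\langle\sum_{i<j}S(\xi_i,\xi_j)+S(s,Gs),\,v_b\Big\rangle.$$

Three maps describe the step $J=\{i\}$. The exact map $\Phi_i$ replaces $\xi_i$ by $\eta(\xi)$. Its linearization $B_i$ replaces $\xi_i$ by $Gs$. The map $L_i$ on $\mathbb R^m$ replaces $\zeta_i$ by $d\sum_j\zeta_j$. For a finite word $\omega$ in $[\![m]\!]$, a subscript $\omega$ denotes the corresponding composition. Let $\delta_1,\ldots,\delta_m$ be the standard basis of $\mathbb R^m$.

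**Lemma 5.6.** *For every nonzero $\zeta\in\mathbb R^m$, some $L_\omega\zeta$ has all entries positive or all entries negative. The set of all $L_\omega\zeta$ is unbounded.*

*Proof.* If the sum of the entries is positive, updating a nonpositive entry makes that entry positive and increases the sum. Repeat until all entries are positive. A negative sum is treated symmetrically. If the sum is zero, updating a negative entry makes the sum positive.

Once all entries have the same strict sign, a sweep through all indices multiplies their least modulus by at least $dm>1$. ∎

The second-order model of $\Phi_i$ is the map

$$\Psi_i(\zeta,y)=\big(L_i\zeta+Q(y)\delta_i,\ B_iy\big),\qquad(\zeta,y)\in\mathbb R^m\times E.$$

**Lemma 5.7.** *Let $k\ge4$. If $y\ne0$ and $h(y)=0$, then for every $\zeta$ the set of all $\Psi_\omega(\zeta,y)$ is unbounded.*

*Proof.* Regard $Q$ as a linear functional on the symmetric part of $E\otimes E$. The maps

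$$\widehat\Psi_i(\zeta,Y)=\big(L_i\zeta+Q(Y)\delta_i,\ (B_i\otimes B_i)Y\big)$$

are linear. Let $W$ be the space of pairs $(\zeta,Y)$ whose orbit under all words is bounded. It is invariant under each $\widehat\Psi_i$ and under permutations of the $m$ positions. By Lemma 5.6, an element of $W$ is determined by its second component.

Suppose the lemma fails, so that $(\zeta,y\otimes y)\in W$. We first isolate a single direction $v_a$. For $r\in\mathbb R^m$, write $rv_a=(r_1v_a,\ldots,r_mv_a)\in E$. Put $y_{ia}=\langle y_i,v_a\rangle$ and $s_a=\sum_iy_{ia}$.

If $y_{ia}=c_as_a$ for all $i$ and $a$, then $s_a=mc_as_a$. Since $mc_a\ne1$ by (R1), this would give $y=0$. After permuting positions, therefore, one of the numbers

$$\pi_j=\frac{y_{1j}-c_js_j}{1-c_j}$$

is nonzero, say $\pi_a$. We have $a\ne b$ because $h(y)=0$.

The vector $y-\sum_j\pi_j\delta_1v_j$ is fixed by $B_1$, and $B_1(\delta_1v_j)=c_j\delta_1v_j$. By (R2), there is a polynomial equal to $1$ at $c_a^2$ and to $0$ at every other product $c_jc_{j'}$ with $j,j'\ge0$. Apply this polynomial in $\widehat\Psi_1$ to $(\zeta,y\otimes y)$ and divide by $\pi_a^2$. With the notation $[r]=(rv_a)\otimes(rv_a)$, we obtain an element $(\zeta',[\delta_1])$ of $W$.

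Write $c=c_a$ and $\beta=T(u^{k-3},v_a,v_a,v_b)/(1-\mu_b)$. Then $\beta\ne0$ by (R3), and

$$Q([r])=\beta\Big(\sum_{i<j}r_ir_j+c\big(\textstyle\sum_ir_i\big)^2\Big).$$

The elements $\widehat\Psi_1(\zeta',[\delta_1])$ and $c^2(\zeta',[\delta_1])$ of $W$ have the same second component, so they are equal. As $c^2\ne1$, it follows that $\zeta'=\alpha\delta_1$ with

$$c^2\alpha=d\alpha+c\beta. \tag{5.7}$$

Now use $m\ge2$. A permutation gives $(\alpha\delta_2,[\delta_2])\in W$. Applying $\widehat\Psi_2$ to $(\alpha\delta_1,[\delta_1])$ and using (5.7) gives

$$\big(\alpha(\delta_1+c^2\delta_2),\ [\delta_1+c\delta_2]\big)\in W.$$

Since $c\ne0$, linear combinations of these three elements yield

$$\big(\alpha(r_1^2\delta_1+r_2^2\delta_2),\ [r_1\delta_1+r_2\delta_2]\big)\in W\quad\text{for all }r_1,r_2\in\mathbb R.$$

The map $\widehat\Psi_1$ must send the element with $(r_1,r_2)=(1,1)$ to the one with $(r_1,r_2)=(2c,1)$. Comparing first entries gives

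$$2d\alpha+\beta(1+4c)=4c^2\alpha.$$

By (5.7), this says $\beta=2d\alpha$. In particular $\alpha\ne0$, and (5.7) becomes $c^2=d(1+2c)$. Substituting $c=\mu_a/(1-\mu_a)$ and $d=\mu_b/(1-\mu_b)$ gives $\mu_b=\mu_a^2$, contrary to (R3). ∎

**Theorem 5.8.** *Let $k\ge4$, and let $u$ be a regular dominant eigenvector that is a saddle. From every start, the probability that the factors converge to $u$, up to sign, without terminating there is zero.*

*Proof.* Regard $\sigma$, $g_i$, and $\gamma$ as functions of $\xi$, and put $\Delta(\xi)=1-\sigma(\xi)^2$. This quantity never increases along the iteration. The Hessian (3.1) is nonsingular. We can therefore choose an open ball $U$ about $0$ in $E$ on which (5.5) and (5.6) hold and

$$\|\xi\|\le K\gamma(\xi),\qquad|\Delta(\xi)|\le K\|\xi\|^2. \tag{5.8}$$

Let $q(\xi)$ be the probability that the iteration started at $\xi$ remains in $U$ and tends to $0$. Set $q=0$ outside $U$. If $q(\xi)>0$, then $\Delta(\xi)\ge0$. By (4.1),

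$$1-q(\Phi_i\xi)\le\frac{1-q(\xi)}p\qquad(\xi\in U). \tag{5.9}$$

Suppose the theorem fails. Then for some deterministic $t_0$, with positive probability the iteration stays in $U$ from time $t_0$ on and tends to $0$ without reaching it. By Lévy's zero–one law, $q(\xi_t)\to1$ almost surely on this event. Hence there is a deterministic sequence with

$$\xi^\nu\ne0,\qquad\xi^\nu\to0,\qquad q(\xi^\nu)\to1. \tag{5.10}$$

We show in four steps that no such sequence exists.

*Step 1: control of the distance.* If $q(\xi)>1-p$, then (5.9) gives $\Delta(\Phi_i\xi)\ge0$ for every $i$. By (5.2), $\|g_i(\xi)\|^2\le\Delta(\xi)$. Thus (5.8) yields

$$\|\xi\|^2\le K\Delta(\xi)\quad\text{whenever }q(\xi)>1-p. \tag{5.11}$$

Now start at a point $\xi$ with $q(\xi)>1-p/2$. The process $1-q(\xi_t)$, stopped on leaving $U$, is a nonnegative martingale. By the maximal inequality, it stays below $p$ with probability greater than $1/2$. Also $q(\xi)>1/2$. Hence some sample path tends to $0$ and satisfies $q(\xi_t)>1-p$ for all $t$. On this path,

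$$\|\xi_t\|^2\le K\Delta(\xi_t)\le K\Delta(\xi)\le K\|\xi\|^2\quad\text{for all }t. \tag{5.12}$$

*Step 2: a one-sided bound.* There is a constant $K_1$ such that $q(\xi)>1-p/2$ implies

$$\min_ih_i(\xi)\le K_1\|\xi\|^2,\qquad\max_ih_i(\xi)\ge-K_1\|\xi\|^2. \tag{5.13}$$

Indeed, suppose $H=\min_ih_i(\xi)>K_1\|\xi\|^2$, and follow the path from Step 1. As long as all $h_i$ are at least $H$, (5.6) and (5.12) show that each new entry is at least $dmH-K\|\xi\|^2$. This is at least $H$ if $K_1=K/(dm-1)$. So all $h_i$ remain at least $H>0$, although the path tends to $0$. The second inequality is proved in the same way.

*Step 3: a two-sided bound.* There are $K_2,\epsilon>0$ such that

$$\|h(\xi)\|\le K_2\|\xi\|^2\quad\text{whenever }\|\xi\|<\epsilon\text{ and }q(\xi)>1-\epsilon. \tag{5.14}$$

Otherwise there is a sequence along which $\xi\to0$, $q(\xi)\to1$, $\|h(\xi)\|/\|\xi\|^2\to\infty$, and $h(\xi)/\|h(\xi)\|$ tends to a unit vector $\bar\zeta$. Choose $\omega$ for $\bar\zeta$ by Lemma 5.6. Along the sequence,

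$$h(\Phi_\omega\xi)=L_\omega h(\xi)+O(\|\xi\|^2),\qquad\|\Phi_\omega\xi\|=O(\|\xi\|),$$

and $q(\Phi_\omega\xi)\to1$ by (5.9). Eventually the entries of $h(\Phi_\omega\xi)$ have one sign and moduli at least a fixed multiple of $\|h(\xi)\|$. This contradicts (5.13) at $\Phi_\omega\xi$.

*Step 4: passage to the model.* Take the sequence (5.10) and put $\rho_\nu=\|\xi^\nu\|$. By (5.14), along a subsequence,

$$\big(h(\xi^\nu)/\rho_\nu^2,\ \xi^\nu/\rho_\nu\big)\to(\zeta,y),\qquad\|y\|=1,\quad h(y)=0.$$

For each fixed word $\omega$, induction with (5.5) and (5.6) gives

$$\big(h(\Phi_\omega\xi^\nu)/\rho_\nu^2,\ \Phi_\omega\xi^\nu/\rho_\nu\big)\to\Psi_\omega(\zeta,y).$$

Also $\Phi_\omega\xi^\nu\to0$ and $q(\Phi_\omega\xi^\nu)\to1$. For large $\nu$, (5.11), the monotonicity of $\Delta$, (5.8), and (5.14) therefore give

$$\|\Phi_\omega\xi^\nu\|^2\le K\rho_\nu^2,\qquad\|h(\Phi_\omega\xi^\nu)\|\le K_2K\rho_\nu^2.$$

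These constants do not depend on $\omega$. So the set of all $\Psi_\omega(\zeta,y)$ is bounded, contrary to Lemma 5.7. ∎

### 5.4. Convergence for generic tensors

We can now prove the main result.

**Theorem 5.9.** *Let $T$ be a symmetric tensor of order $k\ge3$ outside the proper algebraic set $\mathcal Z$ of Lemma 3.1. For every start, Algorithm 4.1 has the following properties with probability one.*

1. *With signs chosen to make first entries nonnegative, $w_t$ and all $z_{t,i}$ converge R-linearly to one dominant eigenvector $u$.*
2. *If $k\ge4$, either the iteration terminates at $u$, or $T(u^k)\,u^{\otimes k}$ is a strict locally best rank-1 approximation and*

$$\limsup_{t\to\infty}\|w_t-u\|^{1/t}\le\sqrt{1-p\kappa},\qquad\kappa=\min\Big\{\frac12,\ 1-(k-1)\max_a\mu_a\Big\}>0. \tag{5.15}$$

3. *Under the single rule, termination at $u$ occurs only if $z_0=(\pm u,\ldots,\pm u)$. So for $k\ge4$, every start that is not itself a fixed point leads to a strict locally best rank-1 approximation.*

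*Proof.* Lemmas 3.1 and 5.1 give $\lambda>0$. Lemmas 3.1 and 5.2 exclude traps. By Theorem 5.4, the factors converge up to sign to a dominant eigenvector $u$. It is regular and has a nonzero first entry, so the stated normalization gives convergence of the vectors themselves.

Regular eigenvectors are isolated, hence countable in number. We may therefore fix $u$ and work on the event that it is the limit.

Suppose first that $u$ is not a saddle. Then $-1<\mu_a<1/(k-1)$, so $T(u^k)u^{\otimes k}$ is a strict locally best approximation and $-1/2<c_a<1/m$. Let $\xi^{(a)}\in\mathbb R^m$ list the $v_a$-components of $\xi$, and define

$$V(\xi)=\sum_aV_a,\qquad V_a=\xi^{(a)\top}(I-c_a\mathbf 1\mathbf 1^\top)\,\xi^{(a)},$$

where $\mathbf 1$ is the vector of ones. This quadratic form is positive definite.

Put $r=(I-c_a\mathbf 1\mathbf 1^\top)\xi^{(a)}$. By (5.5), the linearized step with index set $J$ subtracts $\sum_{i\in J}r_i\delta_i$ from $\xi^{(a)}$. It lowers $V_a$ by

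$$\sum_{i\in J}r_i^2+c_a\Big(\sum_{i\in J}r_i\Big)^2,$$

which is nonnegative because $|J|\le2$ and $c_a>-1/2$. Counting only singletons, the expected decrease is at least

$$p(1+c_a)\|r\|^2\ge p(1+c_a)\min\{1,1-mc_a\}\,V_a\ge p\kappa V_a.$$

For the last inequality, note that $1+c_a>1/2$ when $\mu_a\le0$. When $\mu_a>0$, use $(1+c_a)(1-mc_a)=(1-(k-1)\mu_a)/(1-\mu_a)^2$.

Let $Y_t\in[0,1]$ be the relative decrease of $V$ under the linearized step at time $t$. Set $Y_t=1$ if $\xi_t=0$ or the state lies outside the coordinate neighborhood. Then $\mathbb E[Y_t\mid\mathcal F_t]\ge p\kappa$. The strong law for bounded martingale differences gives $\liminf_N N^{-1}\sum_{t<N}Y_t\ge p\kappa$. For large $t$, (5.5) gives

$$V(\xi_{t+1})\le\big(1-Y_t+K\|\xi_t\|\big)V(\xi_t).$$

By the arithmetic–geometric mean inequality, $\limsup_tV(\xi_t)^{1/t}\le1-p\kappa$. This proves R-linear convergence and (5.15).

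Suppose next that $u$ is a saddle. If $k\ge4$, the iteration terminates by Theorem 5.8. If $k=3$, each step either leaves $\xi$ unchanged or applies $\eta$, and the latter occurs with positive frequency. The derivative $G$ of $\eta$ at $0$ is invertible and has no eigenvalue of modulus one. By the stable manifold theorem, an orbit converging to such a hyperbolic fixed point converges R-linearly. This completes assertions 1 and 2.

For assertion 3, suppose a step with $J_t=\{i\}$ produces $(\pm u,\ldots,\pm u)$. Then $w_t=\pm u$ and $z_{t,j}=\pm u$ for $j\ne i$. Hence $T(u^{k-2})z_{t,i}=\pm C(z_t)u$ is a multiple of $u$. The matrix $T(u^{k-2})$ is invertible by (R1) and has $u$ as an eigenvector, so $z_{t,i}=\pm u$. Backward induction gives $z_0=(\pm u,\ldots,\pm u)$. ∎

## 6. Examples

The first three examples show that the restrictions in the theorems are needed. The fourth illustrates the nongeneric result.

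**Example 1.** Traps exist at every order. Identify $\mathbb R^2$ with $\mathbb C$ and let $T(x_1,\ldots,x_k)=\operatorname{Re}(x_1\cdots x_k)$. Every $C(z)$ has the eigenvalues $\pm1$, with orthogonal eigenlines. At each step choose an eigenline farthest from that of $w_{t-1}$. Consecutive lines then make an angle of at least $\pi/4$. The iterates do not converge, and alternative (b) of Theorem 5.4 holds almost surely.

**Example 2.** Assertion 2 of Theorem 5.9 fails for $k=3$. Let $T$ correspond to the cubic form $y_1^3+2y_1y_2^2+\frac34y_1y_3^2$ on $\mathbb R^3$. The vector $u=(1,0,0)^\top$ is a dominant saddle with $(\mu_1,\mu_2)=(2/3,1/4)$. The map $\eta$ is a local diffeomorphism with derivative $\operatorname{diag}(2,1/3)$. Every nonzero start on its local stable curve converges to the saddle without reaching it. Hyperbolic fixed points persist under perturbation, so this happens for an open set of tensors.

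**Example 3.** Under the pair rule with $k\ge4$, termination at a saddle can occur from starts that are not fixed. Let $u$ be a regular dominant saddle. Such saddles exist for an open set of tensors, because the data in (R1)–(R3) can be prescribed freely and nondegenerate eigenvectors persist. Since $G$ is invertible, the implicit function theorem solves

$$\eta(\xi_1,\xi_2,0,\ldots,0)=0$$

for $\xi_2$ whenever $\xi_1$ is small. From this start, the draw $J_0=\{1,2\}$ lands exactly on $u$.

**Example 4.** Let $k$ be even and $T=\int a^{\otimes k}\,d\nu(a)$, where $\nu$ is a positive measure with finite $k$th moments. Then (5.4) holds. By Corollary 5.5, the randomized algorithms of [9] converge almost surely, up to sign, whenever the first matrix is nonzero. This includes measures with rotational symmetry, whose tensors can have continua of eigenvectors.

For the standard Gaussian measure, the moment tensor $T_G$ satisfies (5.4) with a positive lower bound on unit vectors, and $T_G(u^k)$ is constant on the sphere. So for every symmetric $T$ of even order and all large $\alpha$, the tensor $T+\alpha T_G$ satisfies (5.4) and has the same eigenvectors as $T$. Shifts of this kind were introduced for the power method in [13, 14].

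## 7. Conclusion

For a generic symmetric tensor of order at least four, the random replacement already present in the algorithms of [9] almost surely prevents convergence to a saddle, apart from an exact landing. This holds from every start, and convergence is R-linear. The single rule removes exact landings altogether. For an arbitrary tensor and a positive limiting value, traps are almost surely the only obstruction to convergence with finite length.

The optimality obtained is local, and the cyclic algorithm of [9] is not covered. We have not determined the size of the set of starts from which the pair rule can land exactly on a saddle.
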